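# On the semicontinuity assumption in the minimax theorem for interval spaces

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The best known extension of v. Neumann's minimax theorem is due to Sion.

**THEOREM A** (Sion [12]). *Suppose that $X$ and $Y$ are compact convex sets in topological vector spaces and $a\colon X\times Y\to\mathbf R$. If all $a(\cdot,y)$ are upper semicontinuous and quasiconcave, and all $a(x,\cdot)$ are lower semicontinuous and quasiconvex, then the numbers*
$$a_*=\sup_{x\in X}\inf_{y\in Y}a(x,y),\qquad a^*=\inf_{y\in Y}\sup_{x\in X}a(x,y)$$
*coincide.*

Wu [16] and Tuy [14] replaced convexity by connectedness in such theorems. Stachó [13], building on Joó [4], replaced segments by abstract connected intervals $\langle y_1,y_2\rangle$. Kindler and Trost joined these two approaches. To state their result, let $a$ take values in the extended reals, and for real $\alpha$ put
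$$X_\alpha(B)=\{x: a(x,y)\ge\alpha\text{ for all }y\in B\},\qquad X_\alpha(y)=X_\alpha(\{y\}),$$
$$Y_\alpha(x)=\{y:a(x,y)\le\alpha\},\qquad Y^*_\alpha(x)=\{y:a(x,y)<\alpha\}.$$
Let $\tilde a_*$ be the infimum of $\sup_x\min_{y\in B}a(x,y)$ over all nonvoid finite $B\subset Y$. Then $a_*\le\tilde a_*\le a^*$.

**THEOREM B** (Kindler–Trost [7; Theorem 4.2]). *The equality $\tilde a_*=a^*$ holds if $X$ is a topological space, $Y$ is an interval space, and there are reals $\alpha_n$ with the following properties.*

(a) *$\alpha_n<a^*$ and $\alpha_n\to a^*$.*

(b) *Each $X_{\alpha_n}(B)$, with $B$ nonvoid and finite, is closed, and is connected or void.*

(c) *Each $Y^*_{\alpha_n}(x)$ is convex.*

(d) *Each $Y_{\alpha_n}(x)$ meets every interval in a relatively closed set.*

*If some $X_\alpha(y)$ with $\alpha<a^*$ is compact as well, then $a_*=a^*$, and the supremum defining $a_*$ is attained.*

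Question 4.5 of [7] asks whether (d) can be exchanged for

(d)\* *Each $Y^*_{\alpha_n}(x)$ meets every interval in a relatively open set.*

For compact $X$, Tuy [14] had treated separately upper semicontinuous functions under an additional assumption: the intervals are paths, and the sets $Y^*_{\alpha_n}(x)$ are convex in the parameter of each path. See also Geraghty–Lin [1]. Ha [3] and Komornik [8] used joint semicontinuity.

The central later result is König's theorem [9]. It replaces intervals by the connectedness of arbitrary intersections of level sets in $Y$, and it requires lower semicontinuity in $y$ or joint upper semicontinuity. Kindler [5], [6] and Simons [11] gave abstract versions, whose connectedness conditions refer to whole families of level sets. For another development see Greco–Horvath [2]. We know of no earlier answer to the question above.

We shall show that in two large classes of interval spaces no semicontinuity in $y$ is needed, provided that (a)–(c) hold and the sets $X_{\alpha_n}(y)$ are compact. A condition on only *two* points $x_1,x_2$ takes its place: roughly, $a(x_1,\cdot)$ and $a(x_2,\cdot)$ must not jump past each other at the height $a^*$. This condition follows from (d) and also from (d)\*, and it can hold when both fail.

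The first class is defined combinatorially. It contains all interval spaces of finite Helly number and all planar interval spaces with compact intervals. The second class consists of the spaces whose intervals are closed, compact and convex. Our main result, Theorem 4.4, covers both classes and contains Theorem B.

The question of Kindler and Trost is answered as follows.

* For compact $X$ the answer is positive in both classes (Corollary 4.5). In particular, it is positive for compact $X$ and $Y\subset\mathbf R^2$ with compact intervals.
* In general the answer is negative, already for $X=[0,1]$ and $Y=[0,1]^3$ with paths as intervals (Example 5.4). Thus dimension two is the exact limit. The same example shows that joint semicontinuity cannot be weakened to separate semicontinuity in König's theorem.
* In the second class, none of the words "closed", "compact" and "convex" can be deleted (Examples 5.4–5.6).

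## 2. Preliminaries

**2.1. Interval spaces.** No separation axioms are assumed. Following [7] and [13], an *interval space* is a topological space $S$ in which a connected set $\langle s,t\rangle\supset\{s,t\}$ is assigned to each pair $(s,t)\in S\times S$. Symmetry is not required.

A set $C\subset S$ is *convex* if $\langle s,t\rangle\subset C$ for all $s,t\in C$. Nonvoid convex sets are connected, and intersections of convex sets are convex. We write $\operatorname{conv}A$ for the least convex set containing $A$. Note that an interval need not be convex. A function $f$ is *quasiconvex* if $f(z)\le\max\{f(s),f(t)\}$ whenever $z\in\langle s,t\rangle$, and *quasiconcave* if $-f$ is quasiconvex.

**EXAMPLE 2.1.** a) A convex set in a topological vector space is an interval space with the segments as intervals.

b) In a pathwise connected space one may take for $\langle s,t\rangle$ the image of any path from $s$ to $t$. These intervals are compact, but usually not convex.

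c) Let $S$ be a metric continuum in which the intersection of any two subcontinua is connected or void. Let $\langle s,t\rangle$ be the least subcontinuum containing $s$ and $t$. These intervals are closed, compact and convex. An example is the pseudo-arc, in which every path is constant.

**2.2. Cliques.** A *clique* is a family of pairwise disjoint nonvoid convex sets such that the union of any two of them is convex. The union of any subfamily is then convex. We call a convex set $H$ *thin* if there is no infinite clique of subsets of $H$.

Recall that $H$ has *Helly number* at most $h$ if a finite family of convex subsets of $H$ has a common point whenever each subfamily with at most $h$ members has one (see [15]). A segment has Helly number at most $2$.

**PROPOSITION 2.2.** *A convex set $H$ is thin in each of the following cases.*

a) *$H$ has finite Helly number.*

b) *$H$ is homeomorphic to a subset of $\mathbf R^2$, and $\langle s,t\rangle$ is compact for all $s,t\in H$.*

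PROOF. a) Let $N_0,\dots,N_h$ be a clique. Any $h$ of the convex sets $\bigcup_{j\ne i}N_j$, $0\le i\le h$, have a common point, but all $h+1$ do not. So the Helly number exceeds $h$.

b) We use the planar case of the van Kampen–Flores theorem [10; Theorem 5.1.1]: for every continuous map of the complete graph $K_5$ into $\mathbf R^2$, some two edges without a common vertex have intersecting images.

Regard $H$ as a subset of $\mathbf R^2$, and suppose that $N_1,\dots,N_5$ is a clique in $H$. Choose $p_i\in N_i$. The compact connected set $L_{ij}=\langle p_i,p_j\rangle$, $i<j$, lies in $N_i\cup N_j$. Hence $L_{ij}\cap L_{kl}=\emptyset$ whenever $\{i,j\}\cap\{k,l\}=\emptyset$. For small $\varepsilon>0$ the same holds for the open $\varepsilon$-neighbourhoods of these sets in $\mathbf R^2$. The neighbourhood of $L_{ij}$ is open and connected, so it contains a path from $p_i$ to $p_j$. These ten paths contradict the quoted theorem. ∎

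## 3. Games, splits and switches

Let $X,Y$ be nonvoid sets and $a\colon X\times Y\to\overline{\mathbf R}$. We view $a(x,y)$ as the payment to the first player, who chooses $x$, by the second player, who chooses $y$. Put
$$\hat X=\{x\in X:\inf_y a(x,y)=a_*\},\qquad X_\alpha(\emptyset)=X.$$

Given a sequence satisfying (a), write $\Lambda=\{\alpha_n:n\in\mathbf N\}$. This set has supremum $a^*$ and no largest element. Call a finite set $B\subset Y$ *good* if $X_\alpha(B)\neq\emptyset$ for all $\alpha\in\Lambda$. Against a good set the first player can secure any amount below $a^*$. Singletons are good, and so are subsets of good sets. For finite $E\subset Y$, call a set $D\subset Y$ *$E$-good* if $E\cup B$ is good for every finite $B\subset D$.

The following reduction is standard; compare [7; §3].

**REMARK 3.1.** Assume (a) and (b), and let all finite subsets of $Y$ be good. Then $\tilde a_*\ge\sup\Lambda$, so $\tilde a_*=a^*$. Suppose also that $X_\gamma(y_0)$ is compact for some $\gamma<a^*$. Its relatively closed subsets $X_\gamma(y_0)\cap X_\alpha(y)$, $\alpha\in\Lambda$, $y\in Y$, have the finite intersection property. A common point $x$ satisfies $a(x,\cdot)\ge a^*$. Hence $a_*=a^*$ and $\hat X\ne\emptyset$.

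For real $\beta$ and $\beta<\gamma\le\infty$ put
$$P_\beta^\gamma(x_1,x_2)=\{y\in Y: a(x_1,y)\ge\gamma,\ a(x_2,y)<\beta\}.$$
On this set $x_1$ is a better reply than $x_2$ by a fixed margin. The sets $P_\beta^\gamma(x_1,x_2)$ and $P_\beta^\gamma(x_2,x_1)$ are disjoint. We omit $\gamma$ when $\gamma=a^*$.

Now let $Y$ be an interval space and $K$ an interval in $Y$.

* $K$ is *split* if, for some real $\beta<a^*$ and some $x_1,x_2\in X$, the sets $P_\beta(x_1,x_2)$ and $P_\beta(x_2,x_1)$ cover $K$ and both meet $K$.
* $K$ has a *switch* at $w\in K$ if, for some real $\beta<a^*$ and some $x_1,x_2\in X$, the point $w$ belongs to $P_\beta(x_1,x_2)$ and to the closure of $K\cap P_\beta(x_2,x_1)$.

The first notion does not involve the topology of $Y$.

**REMARK 3.2.** a) A split interval has a switch, because it is connected.

b) Let $\beta,x_1,x_2$ give a switch of $K$ at $w$. Then $a(x_1,\cdot)|_K$ is not lower semicontinuous at $w$, and $a(x_2,\cdot)|_K$ is not upper semicontinuous at $w$. For $\beta<\alpha<a^*$, the set $Y_\alpha(x_1)\cap K$ is not closed in $K$, and $Y^*_\alpha(x_2)\cap K$ is not open in $K$.

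c) Consequently, under (a), each of the conditions (d) and (d)\* excludes all switches and all splits.

## 4. Quasiconvex games

In Lemmas 4.1–4.3, $X$ is a topological space, $Y$ is an interval space, and (a), (b), (c) hold. Condition (c) gives
$$X_\alpha(z)\subset X_\alpha(s)\cup X_\alpha(t)\qquad\text{for }z\in\operatorname{conv}\{s,t\},\ \alpha\in\Lambda.\tag{1}$$

We call $(E,u_1,u_2)$ a *critical triple* for $T\subset Y$ if $E\subset Y$ is finite, $u_1,u_2\in T$, the set $E\cup\{z\}$ is good for every $z\in T$, and $E\cup\{u_1,u_2\}$ is not good.

Lemmas 4.1 and 4.2 a), and the treatment of case (d1) below, adapt the method of [16], [14], [4], [13] and [7]. The new steps are the construction of an infinite clique in Lemma 4.3 and the use of a minimal interval in case (d3).

**LEMMA 4.1.** *Let $T\subset Y$ be nonvoid and $E_0\subset Y$ finite. If $E_0\cup\{z\}$ is good for all $z\in T$, but $T$ is not $E_0$-good, then $T$ has a critical triple $(E,u_1,u_2)$ with $E\supset E_0$.*

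PROOF. Choose a finite $B\subset T$ of least cardinality such that $E_0\cup B$ is not good. It contains two distinct points $u_1,u_2$. Put $E=E_0\cup(B\setminus\{u_1,u_2\})$. ∎

Let $(E,u_1,u_2)$ be critical for $T$. A *level* of this triple is a number $\beta\in\Lambda$ with $X_\beta(E\cup\{u_1,u_2\})=\emptyset$. Levels exist, and every member of $\Lambda$ above a level is again a level. Once a level $\beta$ is fixed, we write
$$\Phi_\alpha(z)=X_\alpha(E\cup\{z\}),$$
$$z\preceq z'\iff\Phi_\alpha(z)\subset\Phi_\alpha(z')\ \text{ for all }\alpha\in\Lambda\text{ with }\alpha\ge\beta .$$
The sets $M_i=\{z\in T:z\preceq u_i\}$, $i=1,2$, are the *sides* of the triple. Clearly $u_i\in M_i$.

**LEMMA 4.2.** *In this situation let $T$ be convex.*

a) *The sides $M_1,M_2$ form a clique.*

b) *If $s_1\in M_1$, $s_2\in M_2$ and $z\in\langle s_1,s_2\rangle\cap M_i$, then $z\preceq s_i$.*

c) *Let $X_\beta(u_1)$ and $X_\beta(u_2)$ be compact, and let $D_1\subset M_1$, $D_2\subset M_2$ be nonvoid and $E$-good. Then there are $x_1,x_2\in X_\beta(E)$ with*
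$$D_1\subset P_\beta(x_1,x_2),\qquad D_2\subset P_\beta(x_2,x_1).$$

PROOF. Throughout, $\alpha$ ranges over the members of $\Lambda$ with $\alpha\ge\beta$. For $z\in T$ the sets $\Phi_\alpha(z)$ are nonvoid, closed and connected, and $\Phi_\alpha(u_1)\cap\Phi_\alpha(u_2)=\emptyset$. In particular $M_1\cap M_2=\emptyset$.

a) For arbitrary sets $S_\alpha\subset X$, the set
$$\{z\in T:\Phi_\alpha(z)\subset S_\alpha\text{ for all }\alpha\}=T\cap\bigcap_\alpha\ \bigcap_{x\in X_\alpha(E)\setminus S_\alpha}Y^*_\alpha(x)$$
is convex by (c). Thus $M_1$ and $M_2$ are convex, and so is the set $M\supset M_1\cup M_2$ obtained from $S_\alpha=\Phi_\alpha(u_1)\cup\Phi_\alpha(u_2)$.

Let $z\in M$. By connectedness, $\Phi_\beta(z)$ lies in one of the disjoint closed sets $\Phi_\beta(u_i)$, say in $\Phi_\beta(u_1)$. Then each $\Phi_\alpha(z)\subset\Phi_\beta(z)$ misses $\Phi_\alpha(u_2)$, and therefore lies in $\Phi_\alpha(u_1)$. Hence $M=M_1\cup M_2$.

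b) By (1), $\Phi_\alpha(z)\subset\Phi_\alpha(s_1)\cup\Phi_\alpha(s_2)$. Moreover $\Phi_\alpha(z)\subset\Phi_\alpha(u_i)$ misses $\Phi_\alpha(s_{3-i})\subset\Phi_\alpha(u_{3-i})$.

c) The sets $\Phi_\alpha(z)$, with $z\in D_i$ and $\alpha$ arbitrary, are closed subsets of the compact set $X_\beta(u_i)$. They have the finite intersection property, since $D_i$ is $E$-good. Let $x_i$ be a common point. Then $a(x_i,\cdot)\ge a^*$ on $D_i$, and $x_i\in\Phi_\beta(u_i)\subset X_\beta(E)$. For $z\in D_{3-i}$ we have $x_i\notin\Phi_\beta(z)$, which now means $a(x_i,z)<\beta$. ∎

**LEMMA 4.3.** *Let $H\subset Y$ be a thin convex set which has a critical triple. Then there are a convex $T\subset H$, a critical triple $(E,u_1,u_2)$ for $T$ and a level such that both sides are $E$-good.*

PROOF. Suppose not. We construct an infinite clique in $H$.

1. Put $T_0=H$. We define, for $k\ge1$, critical triples $(E_k,u_k,v_k)$ for $T_{k-1}$, with levels $\beta_k$, relations $\preceq_k$ and sides
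$$N_k=\{z\in T_{k-1}:z\preceq_k u_k\},\qquad T_k=\{z\in T_{k-1}:z\preceq_k v_k\},$$
such that
$$E_{k+1}\supset E_k\cup\{v_k\},\qquad\beta_{k+1}\ge\beta_k.\tag{2}$$

The first triple exists by hypothesis. Let the $k$-th triple and its level be given. By our supposition one of its sides is not $E_k$-good, and we name $u_k,v_k$ so that $T_k$ is such a side. Then $T_k$ is convex and is not $(E_k\cup\{v_k\})$-good. On the other hand, for $z\in T_k$ and $\beta_k\le\alpha\in\Lambda$ we have
$$X_\alpha(E_k\cup\{v_k,z\})=X_\alpha(E_k\cup\{z\})\neq\emptyset,$$
so $E_k\cup\{v_k,z\}$ is good. Lemma 4.1 provides the next triple, and we choose a level $\beta_{k+1}\ge\beta_k$ for it.

2. The sets $N_k\subset T_{k-1}\setminus T_k$ are nonvoid, convex and pairwise disjoint. Let $j<k$, $s\in N_j$, $t\in N_k$ and $z\in\operatorname{conv}\{s,t\}$. We claim that $z\in N_j\cup N_k$.

The set $N_j\cup T_j$ is convex and contains $s$ and $t$. So we may assume $z\in T_j$. For $l>j$ and $\beta_l\le\alpha\in\Lambda$, (2) and $s\preceq_j u_j$ give
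$$X_\alpha(E_l\cup\{s\})\subset X_\alpha(E_j\cup\{s\})\cap X_\alpha(v_j)\subset X_\alpha(E_j\cup\{u_j,v_j\})=\emptyset .$$
By (1) it follows that $z\preceq_l t$ for every $l>j$. Now $t\preceq_l v_l$ for $j<l<k$, and $t\preceq_k u_k$. Starting from $z\in T_j$, we obtain successively $z\in T_l$ for $j<l<k$, and finally $z\in N_k$.

Thus $(N_k)$ is an infinite clique in $H$, a contradiction. ∎

We come to the main theorem.

**THEOREM 4.4.** *Let $X$ be a topological space and $Y$ an interval space, and assume* (a), (b), (c). *Suppose that each pair $(y_1,y_2)\in Y\times Y$ satisfies at least one of the following conditions, in which $K=\langle y_1,y_2\rangle$ and $H=\operatorname{conv}\{y_1,y_2\}$.*

(d1) *All sets $Y_{\alpha_n}(x)\cap K$ are closed in $K$.*

(d2) *All $X_{\alpha_n}(y_1)$, $X_{\alpha_n}(y_2)$ are compact, $H$ is thin, and no interval $\langle s,t\rangle$ with $s,t\in H$ is split.*

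(d3) *All $X_{\alpha_n}(y_1)$, $X_{\alpha_n}(y_2)$ are compact, all intervals $\langle s,t\rangle$ with $s,t\in H$ are closed, compact and convex, and $K$ has no switch.*

*Then $\tilde a_*=a^*$. If some $X_\alpha(y)$ with $\alpha<a^*$ is compact, then $a_*=a^*$ and $\hat X\ne\emptyset$.*

Theorem B is the case in which every pair satisfies (d1).

PROOF. By Remark 3.1 it suffices to show that all finite subsets of $Y$ are good. Otherwise Lemma 4.1, with $E_0=\emptyset$, yields a critical triple $(E,y_1,y_2)$ for $Y$. It is also critical for $H=\operatorname{conv}\{y_1,y_2\}$. Fix a level $\beta$, and let $M_1,M_2$ be the sides in $H$. By Lemma 4.2 a), $H=M_1\cup M_2$. We show that each of the three conditions leads to a contradiction.

*Case* (d1). Since $K$ is connected, we may assume that some $w\in K\cap M_1$ lies in the closure of $K\cap M_2$. Choose $\alpha\in\Lambda$ with $\alpha>\beta$, and $x\in\Phi_\alpha(w)$. Then $x\in\Phi_\beta(y_1)$, so $a(x,z)<\beta$ for all $z\in M_2$. Now (d1) gives $a(x,w)\le\beta$, whereas $a(x,w)\ge\alpha$.

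*Case* (d2). By (1) and (b), $X_\alpha(z)$ is compact for all $z\in H$ and $\alpha\in\Lambda$. Take the triple $(E',u_1,u_2)$ and the level supplied by Lemma 4.3. Apply Lemma 4.2 c) with its two sides as $D_1$ and $D_2$. These sides cover $\langle u_1,u_2\rangle$ and both meet it. Hence $\langle u_1,u_2\rangle$ is split, contrary to (d2).

*Case* (d3). Here $K=H$. Every singleton is $E$-good, and $K$ has no switch. Thus Lemma 4.2 c) shows:
$$\text{if }D\subset M_i\text{ is }E\text{-good, then its closure }\overline D\text{ in }K\text{ lies in }M_i.\tag{3}$$
Observe also that $D\subset K$ is $E$-good if each of its finite subsets has a lower bound in $K$ with respect to $\preceq$.

Let $\mathscr J$ be the family of all intervals $\langle s,t\rangle$ with $s\in M_1$, $t\in M_2$, ordered by inclusion. Let $\mathscr C\subset\mathscr J$ be a nonvoid chain, and write each $J\in\mathscr C$ as $\langle s_J,t_J\rangle$ with $s_J\in M_1$, $t_J\in M_2$. If $J'\subset J$, then $s_{J'}\preceq s_J$ by Lemma 4.2 b). So $D=\{s_J:J\in\mathscr C\}$ is $E$-good, and $\overline D\subset M_1$ by (3).

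The sets $J\cap\overline D$, $J\in\mathscr C$, form a chain of nonvoid closed subsets of the compact space $K$. Hence some $s\in M_1$ belongs to all $J\in\mathscr C$. In the same way some $t\in M_2$ belongs to all $J\in\mathscr C$. As these intervals are convex, $\langle s,t\rangle$ is a lower bound of $\mathscr C$ in $\mathscr J$.

By Zorn's lemma, $\mathscr J$ has a minimal member $J=\langle s,t\rangle$, where $s\in M_1$ and $t\in M_2$. Let $s'\in J\cap M_1$. Convexity and minimality give $\langle s',t\rangle=J\ni s$, so $s\preceq s'$ by Lemma 4.2 b). Therefore $J\cap M_1$ is $E$-good, and by (3) it is closed in $J$. Using $\langle s,t'\rangle$ for $t'\in J\cap M_2$, we see that $J\cap M_2$ is closed in $J$ too. This contradicts the connectedness of $J$. ∎

The positive part of the answer to [7; Question 4.5] follows at once.

**COROLLARY 4.5.** *Let $X$ be a compact space and $Y$ an interval space, and assume* (a), (b), (c) *and* (d)\*. *Then $a_*=a^*$ and $\hat X\neq\emptyset$ in each of the following cases.*

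(i) *Every set $\operatorname{conv}\{y_1,y_2\}$ has finite Helly number.*

(ii) *$Y$ is a topological subspace of $\mathbf R^2$, and its intervals are compact.*

(iii) *The intervals of $Y$ are closed, compact and convex.*

PROOF. By Remark 3.2 there are no splits and no switches. In cases (i) and (ii), Proposition 2.2 gives (d2). In case (iii) we have (d3). ∎

Case (ii) has a version without intervals, in the manner of König [9].

**COROLLARY 4.6.** *Let $X$ be compact, let $Y\subset\mathbf R^2$ be pathwise connected, and let $a$ be upper semicontinuous in each variable separately. Suppose that for every real $\alpha<a^*$*

(i) *$X_\alpha(B)$ is connected or void for each nonvoid finite $B\subset Y$;*

(ii) *$\bigcap_{x\in A}Y^*_\alpha(x)$ is pathwise connected or void for each nonvoid $A\subset X$.*

*Then $a_*=a^*$ and $\hat X\ne\emptyset$.*

PROOF. The case $a^*=-\infty$ is trivial. Fix a real $\alpha<a^*$. Let $\langle y_1,y_2\rangle$ be the image of a path in $Y$ from $y_1$ to $y_2$ which stays in every $Y^*_\alpha(x)$ containing both points. Then all $Y^*_\alpha(x)$ are convex.

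The indicator function of $\{a\ge\alpha\}$ has upper value $1$. It satisfies the assumptions of Corollary 4.5 (ii) for any sequence in $(0,1)$ tending to $1$. Hence $X_\alpha(Y)\neq\emptyset$. By compactness, the closed sets $X_\alpha(Y)$, $\alpha<a^*$, have a common point. ∎

**REMARK 4.7.** Corollary 4.5 also yields Tuy's result quoted in [7; Remark 4.4]. There $X$ is compact, (a) and (b) hold, and $a$ is separately upper semicontinuous. Moreover, any $y_1,y_2$ are joined by a path $h\colon[0,1]\to Y$ for which all $h^{-1}(Y^*_{\alpha_n}(x))$ are convex.

Suppose that some finite set is not good. Lemma 4.1, whose proof does not use (c), gives a critical triple $(E,y_1,y_2)$ for $Y$. Let $\beta$ be a level and $h$ the corresponding path. The indicator function of
$$\{(x,\tau)\in X\times[0,1]:x\in X_\beta(E\cup\{h(\tau)\})\}$$
has lower value $0$ and upper value $1$. This contradicts Corollary 4.5 (i).

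**QUESTION 4.8.** Does Corollary 4.6 hold with "connected" in place of "pathwise connected"?

## 5. Quasiconcave–quasiconvex games

Let now both $X$ and $Y$ be interval spaces. Write $a_*(S,T)$ and $a^*(S,T)$ for the lower and upper values of the restriction of $a$ to $S\times T$. If $X$ is compact and the hulls of pairs in $Y$ are thin, our lemmas give a necessary and sufficient condition in which the topology of $Y$ does not appear.

**THEOREM 5.1.** *Let $X$ be a compact interval space and $Y$ an interval space in which every $\operatorname{conv}\{y_1,y_2\}$ is thin. Let all $a(\cdot,y)$ be upper semicontinuous and quasiconcave, and all $a(x,\cdot)$ quasiconvex. Then the following are equivalent.*

(i) *$a_*(S,T)=a^*(S,T)$ for all nonvoid closed convex $S\subset X$ and all nonvoid convex $T\subset Y$.*

(ii) *Whenever $\beta<\gamma$ are real, $y_1\in P^\gamma_\beta(x_1,x_2)$, $y_2\in P_\beta^\gamma(x_2,x_1)$, and these two sets cover $\operatorname{conv}\{y_1,y_2\}$, every closed convex set $S\supset\{x_1,x_2\}$ meets $X_\beta(\{y_1,y_2\})$.*

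PROOF. (i)⇒(ii): For $T=\operatorname{conv}\{y_1,y_2\}$ we have $a_*(S,T)=a^*(S,T)\ge\gamma>\beta$.

(ii)⇒(i): Suppose that $a_*(S,T)<a^*(S,T)$. The restricted game satisfies (b) and (c) for any sequence as in (a), and $S$ is compact. By Remark 3.1 and Lemma 4.1, it has a critical triple for $T$, and hence one for the hull of two points of $T$.

Apply Lemmas 4.3 and 4.2 to the restricted game. We obtain a finite $E\subset T$, points $u_1,u_2\in T$, a real $\beta<a^*(S,T)$ and $x_1,x_2\in S\cap X_\beta(E)$ with two properties. First,
$$S\cap X_\beta(E\cup\{u_1,u_2\})=\emptyset.$$
Second, for any real $\gamma$ with $\beta<\gamma<a^*(S,T)$, the sets $P^\gamma_\beta(x_1,x_2)\ni u_1$ and $P_\beta^\gamma(x_2,x_1)\ni u_2$ cover $\operatorname{conv}\{u_1,u_2\}$. So the closed convex set $S\cap X_\beta(E)$ violates (ii). ∎

Theorem 4.4 strengthens Theorem A even in its original setting.

**COROLLARY 5.2.** *Let $X$ and $Y$ be convex sets in topological vector spaces, with $X$ compact. Let all $a(\cdot,y)$ be upper semicontinuous and quasiconcave, and all $a(x,\cdot)$ quasiconvex. If no segment of $Y$ is split, then $a_*=a^*$ and $\hat X\ne\emptyset$.*

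*No segment is split if, for each segment $K$ and each $w\in K$, the functions $a(x,\cdot)|_K$, $x\in X$, are either all lower semicontinuous at $w$ or all upper semicontinuous at $w$.*

PROOF. We may assume $a^*>-\infty$. Segments are thin, so Theorem 4.4 applies with (d2). The last assertion follows from Remark 3.2. ∎

In the following family of games, the absence of splits is necessary as well as sufficient.

**EXAMPLE 5.3.** Let $X=Y=[-1,1]$ and $a(x,y)=x\chi(y)$, where $\chi\colon Y\to\mathbf R$ is nondecreasing and $\chi(-1)<0<\chi(1)$. Then $a_*=0$ and $a^*=\inf|\chi|$.

Assume $a^*=0$, and suppose that a segment $K$ is split by means of $\beta<0$, $x_1$ and $x_2$. Then $|\chi|>|\beta|$ on $K$, and $(x_1-x_2)\chi$ takes both signs on $K$. Monotonicity gives $\inf|\chi|\ge|\beta|$, which is false. So Corollary 5.2 applies exactly when $a_*=a^*$.

Now let $a^*=0$ and $0<\chi(w-)<\chi(w)<\chi(w+)$ at some interior point $w$. For $-\chi(w-)<\alpha<0$ choose $x,x'\in[-1,0)$ with
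$$x\chi(w)<\alpha<x\chi(w-),\qquad x'\chi(w+)<\alpha<x'\chi(w).$$
Then $Y_\alpha^*(x)=[w,1]$ and $Y_\alpha(x')=(w,1]$. Thus both (d) and (d)\* fail for every sequence satisfying (a). Neither of König's continuity assumptions holds.

We turn to the negative answer to [7; Question 4.5].

**EXAMPLE 5.4.** *For $X=[0,1]$ and $Y=[0,1]^3$ there is a function $a\colon X\times Y\to[0,1]$ with the following properties.*

(i) *Each $a(\cdot,y)$ is continuous and quasiconcave, and each $a(x,\cdot)$ is upper semicontinuous.*

(ii) *Any $y_1,y_2\in Y$ are joined by a path all of whose points $z$ satisfy $a(\cdot,z)\le\max\{a(\cdot,y_1),a(\cdot,y_2)\}$.*

(iii) *$a_*=\tilde a_*=0$ and $a^*=1$.*

With the paths in (ii) as intervals, (a), (b), (c) and (d)\* hold, and the intervals are compact. Every nonvoid intersection of lower level sets in $Y$, strict or not, is pathwise connected. The same holds for upper level sets in $X$. So Corollaries 4.5 (ii) and 4.6 fail in $\mathbf R^3$, and König's theorem does not extend to separately upper semicontinuous functions.

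PROOF. 1. *Trapezoids.* Let $\varphi(x)=\min\{1,\max\{0,2-|x-3|\}\}$. This function vanishes outside $(1,5)$ and equals $1$ on $[2,4]$. For $x\in X$ put $\varphi_{p,r}(x)=\varphi((x-p)/r)$. Let $f_1,f_2,\dots$ enumerate the functions $\varphi_{p,r}$ with rational $p,r$ and $0\le p<p+5r\le1$. Every nondegenerate subinterval of $X$ contains the support of some $f_m$.

For $f_k=\varphi_{p,r}$ and $0<\lambda<1$ put $g_{k,\lambda}=\varphi_{p+2r,\lambda r/5}$. This function vanishes outside $(p+2r,\,p+2r+\lambda r)$. Therefore
$$g_{k,\lambda}\le f_k,\qquad\text{and for fixed }x,\ \ g_{k,\lambda}(x)=0\text{ for all small }\lambda.\tag{4}$$

2. *A one-parameter family.* Let $(j_n,k_n)$, $n\in\mathbf N$, enumerate $\mathbf N\times\mathbf N$. Put
$$\psi_{3n+\lambda}=\begin{cases}f_{j_n},&-1<\lambda\le0,\\ g_{k_n,\lambda},&0<\lambda<1,\\ f_{k_n},&1\le\lambda<2,\end{cases}$$
and $\psi_u\equiv1$ for all other real $u$. By (4), $u\mapsto\psi_u(x)$ is upper semicontinuous for each $x$.

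Let $U_m$ be the interior of $\{u\in\mathbf R:f_m\le\psi_u\}$. Then
$$(3n-1,3n)\subset U_{j_n},\qquad(3n+1,3n+2)\subset U_{k_n}.$$
Each $u\in(3n,3n+1)$ also belongs to some $U_m$. Indeed, choose $f_m$ with support in the interior of the interval $\{\psi_u=1\}$, and note that the end points of this interval vary continuously near $u$.

3. *The game.* Let $S_m=(-\infty,-1)\times(m,m+1)\times\mathbf R$. For $y=(s,t,u)\in\mathbf R^3$ define a function $F_y$ on $X$ as follows.

* $F_y=\psi_u$ if $s>0$, or if $s=0$ and $(t,u)\in(m,m+1)\times U_m$ for some $m$.
* $F_y=f_m$ if $y\in S_m$, or if $s<0$ and $(t,u)\in(m,m+1)\times U_m$.
* $F_y\equiv1$ otherwise.

The first two rules apply on the open set
$$G=\{s>0\}\cup\bigcup_m S_m\cup\bigcup_m\big(\mathbf R\times(m,m+1)\times U_m\big).$$
The function $y\mapsto F_y(x)$ is upper semicontinuous on $G$. This is clear where $s\neq0$. Near a point of $G$ with $s=0$ we have $F_{(s',t',u')}\le\psi_{u'}$, with equality at the point itself, so it holds there too.

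Identify $\mathbf R^3$ with the interior of $Y$ by a homeomorphism. Put $F_y\equiv1$ on the boundary of $Y$, and let $a(x,y)=F_y(x)$. Outside the open set $G$, the function $a(x,\cdot)$ takes the largest possible value $1$. So (i) holds. Every $F_y$ attains the value $1$, and two of the $f_m$ have disjoint supports. This proves (iii).

4. *The paths.* If $F_{y_1}\equiv1$ or $F_{y_2}\equiv1$, any path satisfies (ii). For the remaining case we use the coordinates of $\mathbf R^3$.

First, every $y$ with $F_y\not\equiv1$ is joined to some $S_m$ by a path on which $F\le F_y$. In particular, $f_m\le F_y$ for this $m$. If the second rule applies to $y$, decrease $s$ by $2$. If the first rule applies, increase $s$ by $1$. By step 2 we can then move $u$ into some $U_m$ without changing $\psi_u$; a move is needed only for $u=3n$ or $u=3n+1$. Next move $t$ to $m+\frac12$, and finally decrease $s$ to $-2$. Along this path $F$ equals $F_y$ while $s\ge0$, and equals $f_m\le F_y$ afterwards.

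Second, any point of $S_j$ is joined to any point of $S_k$ by a path on which $F\le\max\{f_j,f_k\}$. To see this, choose $n$ with $(j_n,k_n)=(j,k)$. The polygon with the successive vertices
$$(-2,\,j+\tfrac12,\,3n-\tfrac12),\quad(1,\,j+\tfrac12,\,3n-\tfrac12),\quad(1,\,k+\tfrac12,\,3n+\tfrac32),\quad(-2,\,k+\tfrac12,\,3n+\tfrac32)$$
leads from $S_j$ to $S_k$. On it, $F$ takes only the values $f_j$, $g_{k,\lambda}$ and $f_k$. Moreover, each $S_m$ is pathwise connected, and $F=f_m$ on $S_m$.

Combining these paths gives (ii). ∎

Example 5.4 shows that closed compact intervals do not suffice in Corollary 4.5 (iii). The next two examples deal with the other two omissions. In both, $X=[0,1]$, conditions (a), (b), (c), (d)\* hold, and $\tilde a_*=0<1=a^*$.

**EXAMPLE 5.5** (closed convex intervals). Take $Y$ and $a$ from Example 5.4. Let $Z_0$ be the underlying set of $Y$, and $\pi\colon Z_0\to Y$ the identity. Obtain $Z_{m+1}$ from $Z_m$ as follows. To each two-point set $\{u,v\}\subset Z_m$ not treated before, attach a new copy $e(u,v)$ of $[0,1]$ with end points $u$ and $v$. Extend $\pi$ to this copy by a path from $\pi(u)$ to $\pi(v)$ as in 5.4 (ii).

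Call a subset of $Z=\bigcup Z_m$ closed if its trace on every copy $e(u,v)$ is closed in the usual topology of $[0,1]$. Then $\pi\colon Z\to Y$ is continuous and onto.

Let $\langle u,v\rangle$ be the least set which contains $u,v$ and contains $e(s,t)$ together with any two distinct points $s,t$. It arises from $\{u,v\}$ by repeatedly adding such arcs, so it is pathwise connected. It is convex by minimality. An arc $e(s,t)$ not contained in $\langle u,v\rangle$ meets it in a subset of $\{s,t,u,v\}$, because distinct arcs have disjoint interiors. Hence $\langle u,v\rangle$ is closed.

Each set $\{z:a(x,\pi(z))<\alpha\}$ is open. It contains $e(s,t)$ together with $s$ and $t$, so it is convex. Thus the game $a(x,\pi(z))$ on $X\times Z$ has the stated properties.

**EXAMPLE 5.6** (compact convex intervals). Let $Y$ be the set of nondegenerate closed subintervals of $X$. Put $a(x,y)=1$ if $x\in y$, and $a(x,y)=0$ otherwise. Give $Y$ the topology generated by the sets $\{y:x\notin y\}$, and let
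$$\langle y_1,y_2\rangle=\{y\in Y:y\subset y_1\cup y_2\}.$$

Every finite subset of $X$ is missed by some nondegenerate closed subinterval of $y_1$. So any two nonvoid relatively open subsets of $\langle y_1,y_2\rangle$ meet, and this set is connected. An open set containing $y$ contains every member of $Y$ lying inside $y$. Since $y_1\cup y_2$ has at most two components, $\langle y_1,y_2\rangle$ is compact. The intervals and the sets $\{y:x\notin y\}$ are clearly convex. Finally $a^*=1$, and two disjoint members of $Y$ give $\tilde a_*=0$.

Our last example explains why (d2) and (d3) ask for compactness at both end points, although one compact level set suffices in Theorem B.

**EXAMPLE 5.7.** Let $X=\mathbf R$ and $Y=[0,1]$, with segments as intervals. Let $a$ be the indicator function of the closed set $\{(-1,0)\}\cup\{(x,y):xy\ge1\}$. For $0<\alpha<1$ we have $X_\alpha(0)=\{-1\}$, and $X_\alpha(y)=[1/y,\infty)$ for $y>0$. Each $Y^*_\alpha(x)$ is one of the sets $(0,1]$, $[0,1/x)$ and $[0,1]$. So (a), (b), (c) and (d)\* hold, and $X_\alpha(0)$ is compact. Nevertheless $\tilde a_*=0$ and $a^*=1$.
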